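\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\KL}{\textup{KL}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\pout}{\pi^{\textup{out}}}
\newcommand{\gap}{\textup{gap}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}
\title{How Much Optimism Is Enough in\\ Multi-Agent Reinforcement Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cooperative multi-agent reinforcement learning (MARL), optimism is meant to steer independent learners away from poor equilibria.
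Zhang, Li, Ozdaglar, Shamma and Zardini modeled it by risk-seeking value functions and proved a policy-gradient theorem for them.
That theorem is local and says nothing about the quality of the learned policy.
We prove a global version and use it to determine how much optimism is needed.
Consider $n\ge2$ agents with $m$ actions each, discount factor $\gamma$ and entropic parameter $\beta$.
In every finite Markov decision process, $T$ simultaneous natural-gradient steps followed by one greedy step per agent give a policy whose expected return is within $(n-1+n^{-T})\log m/(\beta(1-\gamma))$ of the \emph{team optimum}.
The limiting bound is tight up to a factor $\gamma$, and the result extends to shortfall risk measures.
We also show that the number of gradient evaluations a deterministic algorithm needs to find an $\eps$-optimal policy is $1+m^{n-1}e^{-\beta\eps(1-\gamma)}$, up to logarithmic factors, for a fixed state space and discount factor.
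Thus $\beta\eps(1-\gamma)=(n-1)\log m$ is the threshold for efficient coordination.
\end{abstract}

\section{Introduction}
For a single agent, tabular policy-gradient methods find an optimal policy~\cite{agarwal}.
For a team of agents with separate policies, the corresponding guarantee is convergence to a Nash equilibrium~\cite{leonardos,softmax,sun}, whose return can be far from optimal.
Stronger conclusions are available under extra structure, such as smoothness of the game~\cite{chen}, or asymptotically through randomized search over policies~\cite{yongacoglu}.

\emph{Optimism} is a long-standing remedy: each agent judges an action by its better outcomes, and so discounts the mistakes of its teammates~\cite{lauer,matignon,panait}.
Zhang et al.~\cite{source} expressed this idea through convex risk measures.
Their main theorem computes the gradient of the resulting optimistic value function.
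They also identify its deterministic stationary points with the deterministic Nash equilibria.
Poor equilibria therefore remain stationary at every level of optimism, and stationarity alone cannot explain why optimism helps.

Two later papers are closest to this one.
Sinha, Geist and Mahajan~\cite{sinha} use a risk-seeking objective in a policy iteration method for partially observed teams, with the aim of converging to a better local optimum.
Li~\cite{li} derives optimistic updates as projections of a tilted joint policy.
For one family of symmetric stag-hunt games, that paper gives an exact condition for convergence to cooperation, in which the required optimism grows linearly with the team size.
This leaves the general question: \emph{How much optimism guarantees a nearly optimal team policy in every cooperative problem, and what does it cost to have less?}

\paragraph*{Statement of contribution}
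We answer this question for finite Markov decision processes with a commonly observed state and exact gradient evaluations.
Theorem~\ref{thm:pg} extends the policy-gradient theorem of~\cite{source} to finite changes of policy, and bounds the distance to the team optimum in terms of a single agent's gradient.
Our main result, Theorem~\ref{thm:main}, is a finite-time bound on the loss against the team optimum.
It allows stochastic transitions and tied optima, and it depends on neither the number of states, the reward range nor a distribution-mismatch coefficient.
Its key step shows that independent updates control a regret against every \emph{joint} action.
For almost all rewards and initial policies, the limiting bound holds without the final greedy steps (Theorem~\ref{thm:generic}).
Theorem~\ref{thm:tight} shows that the bound is sharp, and Theorem~\ref{thm:query} gives the trade-off between optimism and the number of evaluations for arbitrary deterministic algorithms.

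\section{Preliminaries}
We recall the framework of~\cite{source} and introduce the risk measures used in the algorithm.
Inequalities between value functions are meant at every state.

\subsection{Markov Decision Processes (MDPs)}
We consider finite state and action sets $\cS,\cA$, a transition kernel $P$, a reward $r:\cS\times\cA\to\bR$ and a discount factor $\gamma\in[0,1)$.
For a stationary policy $\pi$, write $\pi_s=\pi(\cdot|s)$, let $J^\pi(s)$ be the ordinary expected discounted return, and let
\[
d^\pi_{s_0}(s)=(1-\gamma)\textstyle\sum_{t\ge0}\gamma^t\Pr^\pi(s_t=s\mid s_0).
\]
The ordinary optimal value functions are $V^\star$ and $Q^\star$.
We fix a deterministic optimal policy $\pi^\star$, with actions $a^\star(s)$.
A policy is \emph{$\eps$-optimal} if $J^\pi\ge V^\star-\eps$.
The smallest positive value of $V^\star(s)-Q^\star(s,a)$ is denoted by $\gap$, with $\gap=\infty$ if there is none.

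\subsection{Multi-agent MDPs}
There are $n$ agents with a common reward, and $\cA=\cA_1\times\dots\times\cA_n$ with $m_i=|\cA_i|\ge2$.
A \emph{product policy} has the form $\pi(a|s)=\prod_i\pi_i(a_i|s)$.
It is \emph{positive} if all its probabilities are.
The index $-i$ refers to all agents other than $i$.
Deterministic policies are product policies, so the team can attain $V^\star$.

\subsection{Optimistic Value Functions}
For each $p\in\Delta(\cA)$, let $D(\cdot\|p):\Delta(\cA)\to\bR\cup\{+\infty\}$ be a proper lower semicontinuous penalty, and put
\begin{equation}\label{eq:dual}
\sigma(p,-x)=\max_{\mu\in\Delta(\cA)}\big\{\bE_\mu x-D(\mu\|p)\big\},\qquad x\in\bR^{\cA}.
\end{equation}
The optimistic value $V^\pi$ is the best discounted return of an auxiliary policy that pays $D(\cdot\|\pi_s)$ at each step.
By~\cite[Lemma~1]{source},
\begin{equation}\label{eq:bellman}
V^\pi(s)=\sigma(\pi_s,-Q^\pi(s,\cdot)),\qquad
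Q^\pi(s,a)=r(s,a)+\gamma\textstyle\sum_{s'}P(s'|s,a)V^\pi(s').
\end{equation}
The operator in \eqref{eq:bellman} is a monotone $\gamma$-contraction, so the solution is unique.
We write $A^\pi=Q^\pi-V^\pi$, and $\hpi_s$ for a maximizer in \eqref{eq:dual} at $p=\pi_s$, $x=Q^\pi(s,\cdot)$.

\subsection{Convex Risk Measures}
The functions $\sigma(p,\cdot)$ of the form \eqref{eq:dual} are exactly the convex risk measures~\cite{follmer}.
Except in Theorem~\ref{thm:pg}(a), we work with the following family.

\begin{example}[Shortfall risk~\cite{follmer}]\label{ex:shortfall}
Let $\ell:\bR\to(0,\infty)$ be an increasing convex bijection with $\ell(0)=1$.
Define $\sigma(p,-x)$ as the unique $v$ with $\bE_p\,\ell(x-v)=1$.
The \emph{entropic case} is $\ell(x)=e^{\beta x}$ with $\beta>0$, where $\sigma(p,-x)=\beta^{-1}\log\bE_pe^{\beta x}$ and $D=\beta^{-1}\KL$.
Exponentials and their finite mixtures are \emph{log-convex}, meaning that $\log\ell$ is convex.
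\end{example}

For shortfall risk, $\sigma(p,-x)\ge0$ if and only if $\bE_p\ell(x)\ge1$.
Jensen's inequality and monotonicity give $\bE_px\le\sigma(p,-x)\le\max_{a:p(a)>0}x(a)$.
Comparing Bellman operators, we obtain
\begin{equation}\label{eq:sandwich}
J^\pi\le V^\pi\le V^\star,\qquad\text{and}\qquad J^\pi=V^\pi\ \text{ if $\pi$ is deterministic.}
\end{equation}

\section{Global Policy Gradient Theorem for Optimistic Value Functions}
This section relates gradient information to finite differences of values.
For a product policy and $b\in\cA_i$, define
\[
w_i^\pi(s,b)=\bE_{a_{-i}\sim\pi_{-i}(\cdot|s)}\,\ell\big(A^\pi(s,b,a_{-i})\big).
\]
In the entropic case, the averaged optimistic $Q$-function of~\cite{source} is $\oQ_i^\pi(s,b)=\beta^{-1}e^{\beta V^\pi(s)}w_i^\pi(s,b)$, and the gradient formula of that paper reads
\[
\frac{\partial V^\pi(s_0)}{\partial\pi_i(b|s)}=\frac{d^{\hpi}_{s_0}(s)}{\beta(1-\gamma)}\,w_i^\pi(s,b).
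\]
So $w_i^\pi$ is agent $i$'s gradient, rescaled at each state.
For every $\ell$, equation \eqref{eq:bellman} and positivity of $\ell$ give
\begin{gather}
\textstyle\sum_b\pi_i(b|s)w_i^\pi(s,b)=\sum_a\pi(a|s)\,\ell(A^\pi(s,a))=1,\label{eq:norm}\\
w_i^\pi(s,a_i)\ge\pi_{-i}(a_{-i}|s)\,\ell(A^\pi(s,a))\qquad\text{for every }a\in\cA.\label{eq:oneterm}
\end{gather}

\begin{theorem}[Global policy gradient theorem]\label{thm:pg}
\leavevmode
\begin{enumerate}
\item[(a)] For any convex risk measure and any stationary policies $\pi,\pi'$, put $g(s)=\sigma(\pi'_s,-A^\pi(s,\cdot))$.
There is a stationary policy $\mu$ such that, for all $s_0$,
\begin{equation}\label{eq:pdl}
V^{\pi'}(s_0)-V^\pi(s_0)=\frac1{1-\gamma}\sum_sd^\mu_{s_0}(s)\,g(s).
\end{equation}
Each $\mu_s$ is a convex combination of maximizers in \eqref{eq:dual} at $(\pi'_s,Q^\pi(s,\cdot))$ and at $(\pi'_s,Q^{\pi'}(s,\cdot))$.
\item[(b)] For shortfall risk and positive product policies $\pi,\pi'$,
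\begin{equation}\label{eq:improve}
\log\bE_{a\sim\pi'_s}\ell(A^\pi(s,a))\ge\sum_{i}\sum_{b\in\cA_i}\pi_i(b|s)\,w_i^\pi(s,b)\log\frac{\pi'_i(b|s)}{\pi_i(b|s)}.
\end{equation}
If the right side is nonnegative at every state, then $V^{\pi'}\ge V^\pi$.
\item[(c)] For shortfall risk and a positive product policy $\pi$,
\begin{equation}\label{eq:dom}
V^\star(s_0)-V^\pi(s_0)
=\frac{\bE_{s\sim d^{\pi^\star}_{s_0}}A^\pi(s,a^\star(s))}{1-\gamma}
\le\frac1{1-\gamma}\,\bE_{s\sim d^{\pi^\star}_{s_0}}\min_i\,\ell^{-1}\!\left(\frac{w_i^\pi(s,a_i^\star(s))}{\pi_{-i}(a^\star_{-i}(s)|s)}\right).
\end{equation}
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:pg}.
It adapts the performance difference lemma~\cite{kakade} and the Jensen argument behind the Baum--Eagon inequality~\cite{baum}.
Gradient domination for a single agent appears in~\cite{agarwal} and, with risk measures, in~\cite{softrobust}.

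\begin{rmk}[Interpretation]\label{rmk:recover}
Part (a) contains~\cite[Theorem~2]{source}.
Suppose that $\sigma$ is continuously differentiable and let $\pi'\to\pi$.
Then $g(s)=\langle\partial_p\sigma(\pi_s,-Q^\pi(s,\cdot)),\pi'_s-\pi_s\rangle+o(\|\pi'-\pi\|)$.
Hence $V^{\pi'}\to V^\pi$ and $\mu\to\hpi$, and the first-order term of \eqref{eq:pdl} is the gradient formula.
The identity itself needs neither differentiability nor a convex penalty.
It therefore also covers the factorized auxiliary policies discussed in~\cite{source}, for which $D=+\infty$ off product distributions.
Part (c) shows what optimism adds: the gradient of one agent bounds the gain from a deviation by the whole team.
\end{rmk}

\section{Globally Near-Optimal Updates for Multi-Agent Learning}
Fix a step size $\eta\in(0,1]$ and a positive product policy $\pi^0$.
All agents simultaneously apply
\begin{equation}\label{eq:update}
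\pi_i^{t+1}(b|s)=\pi_i^t(b|s)\big(1-\eta+\eta\,w_i^{\pi^t}(s,b)\big).
\end{equation}
By \eqref{eq:norm}, the result is again a positive product policy.
This is a natural-gradient step on each simplex, with a state-dependent scaling.
For $\eta=1$ it is an update of Baum--Eagon type, related to expectation maximization for teams~\cite{kumar}, reward-weighted regression~\cite{strupl} and marginal matching~\cite{li}.
We use twice that, by concavity of the logarithm,
\begin{equation}\label{eq:concave}
\log(1-\eta+\eta w)\ge\eta\log w\qquad(w>0).
\end{equation}

\begin{lemma}[Monotone improvement]\label{lem:mono}
The iterates satisfy $V^{\pi^{t+1}}\ge V^{\pi^t}$.
Moreover, let $\pi$ be any product policy, and obtain $\pi'$ by letting one agent $i$ play a maximizer of $w_i^\pi(s,\cdot)$ at every state.
Then $V^{\pi'}\ge V^\pi$.
\end{lemma}
\begin{proof}
By \eqref{eq:norm}, $\nu^t_{i,s}=\pi_i^t(\cdot|s)w_i^{\pi^t}(s,\cdot)$ is a probability vector.
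Inequalities \eqref{eq:improve} and \eqref{eq:concave} give
\begin{equation}\label{eq:gain}
\log\bE_{a\sim\pi^{t+1}_s}\ell(A^{\pi^t}(s,a))\ge\eta\sum_i\KL\big(\nu^t_{i,s}\,\|\,\pi_i^t(\cdot|s)\big)\ge0.
\end{equation}
For the greedy step, $\bE_{\pi'_s}\ell(A^\pi(s,\cdot))=\max_bw_i^\pi(s,b)\ge1$ by \eqref{eq:norm}.
In both cases $g\ge0$ in \eqref{eq:pdl}.
\end{proof}

The next lemma is the central estimate. Put
\[
q=1+\eta(n-1),\qquad W_T=1+\eta\sum_{t=1}^Tq^{-t}
=\begin{cases}1+\eta T,&n=1,\\ (n-q^{-T})/(n-1),&n\ge2.\end{cases}
\]

\begin{lemma}[Regret against joint actions]\label{lem:regret}
Let $c_t=\eta nq^{-t-1}$ for $0\le t<T$, and let $c_T=q^{-T}$.
Then $\sum_{t=0}^Tc_t=W_T$, and for every state $s$ and joint action $a$,
\[
\sum_{t=0}^Tc_t\log\ell\big(A^{\pi^t}(s,a)\big)\le\log\frac1{\pi^0(a|s)}.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\eta n=(q-1)+\eta$ and $\sum_{t<T}(q-1)q^{-t-1}=1-q^{-T}$.
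For the second, write $\lambda_t=-\log\pi^t(a|s)$ and $y_t=\log\ell(A^{\pi^t}(s,a))$.
Since $\prod_i\pi^t_{-i}(a_{-i}|s)=\pi^t(a|s)^{n-1}$, inequalities \eqref{eq:concave} and \eqref{eq:oneterm} yield
\[
\lambda_t-\lambda_{t+1}\ge\eta\sum_i\log w_i^{\pi^t}(s,a_i)\ge\eta ny_t-\eta(n-1)\lambda_t.
\]
Thus $\eta ny_t\le q\lambda_t-\lambda_{t+1}$.
Multiplying by $q^{-t-1}$ and summing gives $\sum_{t<T}c_ty_t\le\lambda_0-q^{-T}\lambda_T$.
Finally, $y_T\le\lambda_T$ by \eqref{eq:norm}.
\end{proof}

\subsection{Decentralized Learning Algorithm}
When several joint actions are equally good, a mixed policy can have a high optimistic value and a low return.
Algorithm~\ref{alg} removes this difference by letting the agents commit one at a time, as in the method of conditional expectations~\cite{alon} and agent-by-agent policy iteration~\cite{bertsekas}.
It uses $T+n$ policy evaluations.
Agent $i$ needs only its index and its own table $w_i^\pi$.
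In the entropic case this table is $\oQ_i^\pi(s,\cdot)$ divided by its mean under $\pi_i(\cdot|s)$.

\begin{algorithm}[h]
\caption{Optimistic Natural Gradient with Commitment}\label{alg}
\begin{algorithmic}[1]
\Require $\eta\in(0,1]$, $T\ge0$, a positive product policy $\pi^0$
\For{$t=0$ to $T-1$}
\State All agents apply \eqref{eq:update} at all states.
\EndFor
\State $\pi\gets\pi^T$
\For{$i=1$ to $n$}
\State Evaluate $\pi$, and set each $\pi_i(\cdot|s)$ to a point mass at a maximizer of $w_i^\pi(s,\cdot)$.
\EndFor
\State \Return $\pout=\pi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global near-optimality]\label{thm:main}
Let $\ell$ be log-convex, and let $C=\max_s1/\pi^0(a^\star(s)|s)$, so that $C=|\cA|$ for uniform $\pi^0$.
For every multi-agent MDP, every $\eta\in(0,1]$ and every $T\ge0$,
\begin{equation}\label{eq:main}
V^\star-J^{\pout}\le V^\star-V^{\pi^T}\le\eps_T:=\frac{\ell^{-1}\big(C^{1/W_T}\big)}{1-\gamma}.
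\end{equation}
Without log-convexity, \eqref{eq:main} holds with $\eps_0$ in place of $\eps_T$.
In the entropic case with uniform $\pi^0$, $n\ge2$ and all $m_i=m$,
\begin{equation}\label{eq:entropic}
\eps_T\le\frac{(n-1+q^{-T})\log m}{\beta(1-\gamma)}.
\end{equation}
\end{theorem}
\begin{proof}
The output is deterministic, so \eqref{eq:sandwich} and Lemma~\ref{lem:mono} give $J^{\pout}=V^{\pout}\ge V^{\pi^T}$.
Lemma~\ref{lem:regret} and Jensen's inequality for $\log\ell$ give, at each state,
\[
\sum_{t=0}^T\frac{c_t}{W_T}A^{\pi^t}(s,a^\star(s))\le\ell^{-1}\big(C^{1/W_T}\big).
\]
Average over $s\sim d^{\pi^\star}_{s_0}$ and use the identity in \eqref{eq:dom}.
This yields $\sum_t(c_t/W_T)(V^\star-V^{\pi^t})\le\eps_T$.
Since $V^{\pi^t}\le V^{\pi^T}$ for $t\le T$, we obtain \eqref{eq:main}.
For $T=0$ Jensen's inequality is not needed, and monotonicity carries the bound $\eps_0$ to all later iterates.
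Inequality \eqref{eq:entropic} follows from $n(n-1)/(n-x)\le n-1+x$ for $x\in[0,1]$.
\end{proof}

\begin{corollary}[Exact optimality]\label{cor:exact}
Let $\ell$ be log-convex and $\eps_T<\gap$. Then $\pout$ is optimal.
If the optimal joint action is also unique at each state, then \eqref{eq:update} alone converges linearly to $\pi^\star$:
\[
1-\pi_i^t(a_i^\star(s)|s)\le\big(1-\eta+\eta\,\ell(\eps_T-\gap)\big)^{t-T}\qquad(t\ge T).
\]
\end{corollary}
\begin{proof}
If $\pout$ plays $a$ at $s$, then $Q^\star(s,a)\ge J^{\pout}(s)>V^\star(s)-\gap$, so $a$ is optimal.
Under uniqueness, every $a\ne a^\star(s)$ and $t\ge T$ satisfy
$A^{\pi^t}(s,a)\le Q^\star(s,a)-V^\star(s)+\eps_T\le\eps_T-\gap$.
Hence $w_i^{\pi^t}(s,b)\le\ell(\eps_T-\gap)<1$ for $b\ne a_i^\star(s)$.
Insert this in \eqref{eq:update} and sum over these $b$.
\end{proof}

\begin{rmk}[Interpretation]
In the setting of \eqref{eq:entropic}, the output is $\eps$-optimal for all large $T$ as soon as
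\begin{equation}\label{eq:threshold}
\beta>\frac{(n-1)\log m}{(1-\gamma)\max\{\eps,\gap\}}.
\end{equation}
The initial error $\eps_0=\log|\cA|/(\beta(1-\gamma))$ is the familiar bias of entropy regularization~\cite{geist}.
Learning reduces this bound by the factor $1-1/n$ in the limit.
For one agent the bias disappears at rate $1/(1+\eta T)$, in line with the single-agent theory~\cite{agarwal,strupl}.
For a team, Section~\ref{sec:lower} shows that the remaining part is unavoidable.
\end{rmk}

\begin{rmk}[The projected update]
Monotonicity also gives a guarantee for the entropic update $\pi_i\gets\textup{Proj}(\pi_i+\alpha\oQ_i^\pi)$ of~\cite{source}.
At each state, this is a projected gradient step on the multilinear function $p\mapsto\beta^{-1}\bE_pe^{\beta Q^\pi(s,\cdot)}$ of the agents' distributions.
On the product of simplices, its Hessian has norm at most $L=\beta^{-1}e^{\beta\max r/(1-\gamma)}\sum_im_i$.
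For $\alpha\le1/L$ the step does not decrease this function, so $g\ge0$ in \eqref{eq:pdl}.
Any number of such steps from the uniform policy, followed by commitment, therefore gives an $\eps_0$-optimal policy.
\end{rmk}

\subsection{Convergence without Commitment}
For typical problems, the simultaneous updates break ties by themselves, at every level of optimism.

\begin{theorem}[Return of the limit policy]\label{thm:generic}
Consider the entropic case and fix $P,\gamma,\beta$ and $\eta\in(0,1]$.
For Lebesgue-almost every reward $r$ and almost every product policy $\pi^0$, the iterates \eqref{eq:update} converge to a deterministic Nash equilibrium, and
\[
V^\star-\lim_{t\to\infty}J^{\pi^t}\le\Big(1-\frac1n\Big)\frac{\log C}{\beta(1-\gamma)}.
\]
\end{theorem}
The proof, in Appendix~\ref{app:generic}, combines Theorem~\ref{thm:main} with an instability argument adapted from normal-form games~\cite{kleinberg,mehta}.

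\section{Lower Bounds}\label{sec:lower}
We first test Theorem~\ref{thm:main} on explicit MDPs and then consider arbitrary algorithms.

\subsection{Gradient Updates}
Call an update rule \emph{gradient-respecting} if no agent ever increases the probability of an action whose value of $w_i^\pi(s,\cdot)$ is strictly below that of all its other actions.
Updates may be simultaneous or sequential.
By \eqref{eq:norm}, Algorithm~\ref{alg} is gradient-respecting.
So are both rules of~\cite{source}, namely greedy updates and projected gradient with any step size.
For the latter, the projection has the form $(\pi_i+\alpha\oQ_i^\pi-\lambda)_+$, and normalization forces $\lambda\ge\alpha\min_b\oQ_i^\pi(s,b)$.

\begin{theorem}[Sharpness]\label{thm:tight}
Let $n,m\ge2$, let all $m_i=m$, and start from the uniform policy.
\begin{enumerate}
\item[(a)] Let $\eps_\infty=\lim_T\eps_T=\ell^{-1}(m^{n-1})/(1-\gamma)$.
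For every $\zeta>0$ there is a three-state MDP on which, for all $\eta$ and $T$,
\[
\|V^\star-V^{\pi^T}\|_\infty\ge\eps_\infty-\zeta,\qquad
\|V^\star-J^{\pout}\|_\infty\ge\gamma\eps_\infty-\zeta.
\]
\item[(b)] In the entropic case, suppose that $0<\beta\eps(1-\gamma)<(n-1)\log m-\log n$.
There is a two-state MDP with $\gap=\eps$ on which every iterate $\pi$ of every gradient-respecting rule has $\|V^\star-J^\pi\|_\infty\ge\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cA_i=\{1,\dots,m\}$, and let $s_\bot$ be an absorbing state with zero reward.

(a) For $\delta\in(0,1)$, let $s_1$ be an absorbing state whose reward is given by
\[
\ell(r(s_1,a))=\delta+(1-\delta)m^{n-1}\mathbf 1\{a_1=\dots=a_n\}.
\]
Under uniform play, the right side has mean $1$ conditionally on any one agent's action.
Thus $V^\pi(s_1)=0$ and $w_i^\pi(s_1,\cdot)\equiv1$, and \eqref{eq:update} never changes the policy at $s_1$.
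On the other hand, $V^\star(s_1)\to\eps_\infty$ as $\delta\to0$.

At a third state $s_0$, the action $a_1=1$ gives reward $-\delta$ and leads to $s_1$.
All other actions of agent~1 give reward $0$ and lead to $s_\bot$.
Then $Q^{\pi^T}(s_0,a)=-\delta\mathbf 1\{a_1=1\}$, so agent~1 commits to $s_\bot$.
Hence $J^{\pout}(s_0)=0$, while $V^\star(s_0)\ge\gamma V^\star(s_1)-\delta$.
Take $\delta$ small.

(b) Put $K=e^{\beta\eps(1-\gamma)}$, so that $1<K<m^{n-1}/n$.
Let $z(a)$ be the number of agents with $a_i\ne1$.
At $s_0$, the joint action $(1,\dots,1)$ gives reward $\beta^{-1}\log K$ and returns to $s_0$.
Any other joint action gives reward $\beta^{-1}\log(z(a)/n)\le0$ and leads to $s_\bot$.
Then $V^\star(s_0)=\gap=\eps$.

Write $p_i=\pi_i(1|s_0)$, and suppose that all $p_i\le1/m$, as holds initially. Then
\[
\bE_{\pi_{s_0}}e^{\beta r(s_0,\cdot)}=K\prod_ip_i+1-\frac1n\sum_ip_i\le1.
\]
So the Bellman operator maps $0$ to a nonpositive function, and $J^\pi(s_0)\le V^\pi(s_0)\le0$.
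For $b\ne1$ it follows that
\[
e^{\beta V^\pi(s_0)}\big(w_i^\pi(s_0,b)-w_i^\pi(s_0,1)\big)
=\frac1n-Ke^{\beta\gamma V^\pi(s_0)}\prod_{j\ne i}p_j\ge\frac1n-\frac{K}{m^{n-1}}>0.
\]
No $p_i$ can increase, and induction completes the proof.
\end{proof}

Part (a) shows that the limiting bound is exact for optimistic values and tight up to the factor $\gamma$ for returns.
Part (b) shows that no gradient-respecting rule improves the numerator in \eqref{eq:threshold} by more than $\log n$.

\subsection{Arbitrary Algorithms}
Fix $\beta$ in the entropic case.
An \emph{evaluation} at a product policy $\pi$ returns $V^\pi$ and all tables $w_i^\pi$, or equivalently all $\oQ_i^\pi$.
An algorithm knows $\cS,\cA_i,\gamma,\beta$ and $\eps$, chooses evaluations adaptively, and outputs a stationary policy.
An evaluation is \emph{$\tau$-accurate} if the errors in $\log w_i^\pi$ and $\beta(1-\gamma)V^\pi$ are at most $\tau$.
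Define
\[
h=\beta\eps(1-\gamma),\qquad N=\frac{|\cA|}{\max_im_i}\,e^{-h},\qquad
k=\left\lceil\frac1{1-\gamma}\log\frac{2\log|\cA|}{(1-\gamma)\min\{h,1\}}\right\rceil.
\]

\begin{theorem}[Number of evaluations]\label{thm:query}
Let $\eps,\tau>0$.
\begin{enumerate}
\item[(a)] A deterministic algorithm finds an $\eps$-optimal policy in every multi-agent MDP with $O\big(n+k^2|\cS|(1+N)\big)$ exact evaluations.
\item[(b)] Every deterministic algorithm that does so needs at least $(N-1)/n$ exact evaluations in the worst case, even if $|\cS|=1$.
\item[(c)] For every randomized algorithm making at most $M$ evaluations, there are a one-state MDP and $\tau$-accurate answers for which its output is $\eps$-optimal with probability at most $(1+2nM/\tau)/N$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:query}.

\begin{rmk}[Interpretation]
Since $n\le\log_2|\cA|$, parts (a) and (b) agree up to logarithmic factors for fixed $|\cS|$ and $\gamma$.
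With equal action sets, $N=m^{n-1}e^{-h}$.
This equals $1$ exactly when $\eps$ is the limiting error $\eps_\infty$ of Algorithm~\ref{alg}.
With only a fraction $c<1$ of the corresponding optimism, one has $N=m^{(1-c)(n-1)}$, and even a centralized deterministic algorithm needs exponentially many evaluations.
\end{rmk}

\section{Conclusion}
The optimistic policy gradient carries global information about a cooperative problem.
Independent updates turn it into a sharp bound on the loss against the team optimum, and below the resulting threshold the number of evaluations grows exponentially with the missing optimism.

Our results count evaluations, each of which averages over joint actions, and they are not sample-complexity bounds.
We have not settled the complexity of randomized algorithms with exact evaluations, or the best constant in Theorem~\ref{thm:main} when $\ell$ is not log-convex.

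\appendices
\section{Proof of Theorem~\ref{thm:pg}}\label{app:pg}
\begin{proof}
(a) Fix $s$ and put $x=Q^\pi(s,\cdot)$ and $x'=Q^{\pi'}(s,\cdot)$.
Let $\mu^0$ and $\mu^1$ be maximizers in \eqref{eq:dual} at $(\pi'_s,x)$ and $(\pi'_s,x')$.
Using each as a candidate in the other problem gives
\[
\bE_{\mu^0}(x'-x)\le\sigma(\pi'_s,-x')-\sigma(\pi'_s,-x)\le\bE_{\mu^1}(x'-x).
\]
The middle term therefore equals $\bE_{\mu_s}(x'-x)$ for some convex combination $\mu_s$ of $\mu^0$ and $\mu^1$.
It also equals $V^{\pi'}(s)-V^\pi(s)-g(s)$, by \eqref{eq:bellman} and translation invariance.
Thus $u=V^{\pi'}-V^\pi$ solves $u=g+\gamma P_\mu u$, where $P_\mu$ is the state transition matrix of $\mu$.
Inverting $I-\gamma P_\mu$ gives \eqref{eq:pdl}.

(b) By \eqref{eq:norm}, $\nu(a)=\pi(a|s)\ell(A^\pi(s,a))$ is a distribution with marginals $\pi_i(\cdot|s)w_i^\pi(s,\cdot)$.
The left side of \eqref{eq:improve} is $\log\bE_\nu\prod_i\pi'_i(a_i|s)/\pi_i(a_i|s)$, so Jensen's inequality proves \eqref{eq:improve}.
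A nonnegative right side gives $g(s)\ge0$, and (a) applies.

(c) Take $\pi'=\pi^\star$ in (a).
The function $x\mapsto\sigma(\pi^\star_s,-x)=x(a^\star(s))$ is linear, and maximizers in \eqref{eq:dual} are its subgradients.
Hence $\mu=\pi^\star$ and $g(s)=A^\pi(s,a^\star(s))$.
Also $V^{\pi^\star}=V^\star$ by \eqref{eq:sandwich}.
This proves the identity, and \eqref{eq:oneterm} gives the inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}
We use the center-stable manifold theorem~\cite[Theorem~III.7]{shub} in the following form.
Suppose that a $C^1$ map has a fixed point at which its derivative is invertible and has an eigenvalue of modulus greater than $1$.
Then the points whose forward orbits stay in a small neighborhood of that fixed point lie in a $C^1$ submanifold of positive codimension.

\begin{proof}
Let $X=\prod_{s,i}\Delta(\cA_i)$, and let $\Phi:X\to X$ be the map \eqref{eq:update}.
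The derivative of the Bellman equation with respect to $V$ is the invertible matrix $I-\gamma P_{\hpi}$.
By the implicit function theorem, $V^\pi$ and $\Phi$ extend analytically to a neighborhood of each point of $X$ in its affine hull.

\emph{Step 1: choice of rewards.}
Fix the relative interior $F$ of a face of $X$, of dimension $d$.
This fixes the support of each $\pi_i(\cdot|s)$. Choose an action $b_{s,i}$ in each support.
For $\pi\in F$ and $f\in(0,\infty)^{\cS\times\cA}$, let $f_i(s,b)=\bE_{\pi_{-i}(\cdot|s)}f(s,b,\cdot)$.
Let $H(\pi,f)\in\bR^d$ list the differences $f_i(s,b)-f_i(s,b_{s,i})$ over the other supported actions $b$.
Adding a multiple of the indicator of $\{s'=s,\ a_i=b\}$ to $f$ changes the coordinate $(s,i,b)$ of $H$ and no other.
Hence $\mathcal N=H^{-1}(0)$ is a smooth manifold of dimension $|\cS||\cA|$.
Define $R:\mathcal N\to\bR^{\cS\times\cA}$ by
\[
R(\pi,f)=\beta^{-1}\log f-\gamma Pv,\qquad v(s)=\beta^{-1}\log\bE_{\pi_s}f(s,\cdot).
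\]
By uniqueness in \eqref{eq:bellman}, $R^{-1}(r)$ consists of the pairs $(\pi,e^{\beta Q^\pi})$ for which $\pi\in F$ is a fixed point of $\Phi$ under the reward $r$.

By Sard's theorem, almost every $r$ is a regular value of $R$ for all faces. Fix such an $r$.
Each $R^{-1}(r)$ is discrete, so $\Phi$ has countably many fixed points.
Moreover, $\partial_\pi H$ is injective at each of them.
Indeed, if $\partial_\pi H\,\xi=0$, then $(\xi,0)$ is tangent to $\mathcal N$.
The derivative of $v$ along $(\xi,0)$ vanishes, because each $f_i(s,\cdot)$ is constant on the support.
So the derivative of $R$ vanishes along $(\xi,0)$, and regularity forces $\xi=0$.

\emph{Step 2: convergence.}
By \eqref{eq:gain}, \eqref{eq:pdl} and $d^\mu_s(s)\ge1-\gamma$,
\[
V^{\pi^{t+1}}(s)-V^{\pi^t}(s)\ge\frac\eta\beta\sum_i\KL\big(\nu^t_{i,s}\,\|\,\pi_i^t(\cdot|s)\big).
\]
The values are bounded, so Pinsker's inequality gives $\pi^{t+1}-\pi^t\to0$.
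The set of limit points is therefore connected and consists of fixed points.
Being countable, it is a single point $\pi^\infty$.

\emph{Step 3: linearization.}
Let $\pi\in F$ be a fixed point.
The derivative $\Phi'(\pi)$ is block triangular.
The block of the unsupported coordinates is diagonal, with entries $1-\eta+\eta w_i^\pi(s,b)>0$.
Along $F$, the derivative of $V^\pi$ vanishes by Remark~\ref{rmk:recover}, since $w_i^\pi=1$ on the supports.
The derivative of $A^\pi$ along $F$ then vanishes too.

For $\xi$ tangent to $F$, put $u_{s,i}(b)=\xi_i(b|s)/\pi_i(b|s)$ on the supports, and use the inner product $\langle\xi',\xi\rangle=\sum_{s,i}\bE_{\pi_i(\cdot|s)}u'_{s,i}u_{s,i}$.
Differentiating \eqref{eq:update} shows that the remaining block is $I+\eta\mathcal B$, where
\[
(\mathcal B\xi)_i(b|s)=\pi_i(b|s)\sum_{j\ne i}\bE_{a_{-i}\sim\pi_{-i}(\cdot|s)}\big[e^{\beta A^\pi(s,b,a_{-i})}u_{s,j}(a_j)\big].
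\]
Since $\hpi_s=\pi_se^{\beta A^\pi(s,\cdot)}$ has the same marginals as $\pi_s$,
\[
\langle\xi',\mathcal B\xi\rangle=\sum_s\sum_{i\ne j}\bE_{\hpi_s}\big[u'_{s,i}(a_i)u_{s,j}(a_j)\big],\qquad
\langle\xi,(I+\mathcal B)\xi\rangle=\sum_s\bE_{\hpi_s}\Big(\sum_iu_{s,i}(a_i)\Big)^2.
\]
The last sum is positive for $\xi\ne0$.
Indeed, $\hpi_s$ and $\pi_s$ have the same support, and with $\pi_s$ in place of $\hpi_s$ the sum equals $\langle\xi,\xi\rangle$.
Thus $\Phi'(\pi)$ is invertible.

The operator $\mathcal B$ is self-adjoint with zero diagonal blocks, so its trace is zero.
It is injective, because $\mathcal B\xi=0$ implies $\partial_\pi H\,\xi=0$.
If $d\ge1$, it therefore has a positive eigenvalue, and $\Phi'(\pi)$ has an eigenvalue greater than $1$.

\emph{Step 4: the limit.}
Deterministic policies are fixed points, so Step~3 shows that the analytic function $\det\Phi'$ is not identically zero.
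Hence $\Phi$ is a local diffeomorphism almost everywhere on the interior of $X$, which it maps into itself.
Preimages of null sets are thus null there.
An orbit converging to a nondeterministic fixed point eventually lies in one of countably many submanifolds of positive codimension.
So $\pi^\infty$ is deterministic for almost every $\pi^0$.

All $w_i^{\pi^\infty}(s,b)$ are at most $1$, since otherwise the positive numbers $\pi_i^t(b|s)$ would eventually grow geometrically.
By \eqref{eq:sandwich}, $A^{\pi^\infty}$ is the ordinary advantage function.
No unilateral deviation has a positive advantage, so $\pi^\infty$ is a Nash equilibrium.
Finally, $\lim_tJ^{\pi^t}=J^{\pi^\infty}=V^{\pi^\infty}=\lim_tV^{\pi^t}$, and Theorem~\ref{thm:main} applies with $1/W_T\to1-1/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:query}}\label{app:query}
Order the agents so that $m_1=\max_im_i$.

\begin{proof}[Proof of (a)]
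Put $K=\min\{|\cA|/m_1,\ e^{h-\min\{h,1\}}\}\ge1$ and $\Lambda=\log|\cA|/(\beta(1-\gamma))$.
We first partition $\cA_{-1}$ into at most $4|\cA|/(m_1K)=O(1+N)$ product sets, called blocks, of size at most $K$.
If $K=|\cA|/m_1$, one block suffices.
Otherwise let $j\in\{1,\dots,n-1\}$ be the largest index with $L:=m_2\cdots m_j\le K$, where the empty product is $1$.
Keep $\cA_2,\dots,\cA_j$ whole, split $\cA_{j+1}$ into at most $4m_{j+1}L/K$ sets of size at most $\lfloor K/L\rfloor$, and split the remaining factors into singletons.

The algorithm starts from the uniform policy and makes $k$ sweeps through the states.
Suppose that it visits $s$ with current policy $\pi$.
For each block $B$, it forms $\pi^{(0)}$ by replacing $\pi_s$ with the uniform distribution on $\cA_1\times B$.
For $0\le t<k$, it obtains $\pi^{(t+1)}$ from $\pi^{(t)}$ by letting agent~1 play a maximizer of $w_1^{\pi^{(t)}}(s,\cdot)$ at $s$.
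Among $\pi$ and the policies $\pi^{(k)}$ of all blocks, it keeps one with the largest optimistic value at $s$.
After the last sweep, the agents commit as in Algorithm~\ref{alg}.
The number of evaluations is as claimed.

If two policies differ only at $s$, then $g$ in \eqref{eq:pdl} vanishes at all other states.
Moreover, $d^\mu_{s'}(s)\le d^\mu_s(s)$ and $d^\mu_s(s)\ge1-\gamma$.
So the value difference is everywhere a nonnegative multiple of $g(s)$, and the multiple is largest at $s$, where it is at least $1$.
In particular, the value of the current policy never decreases at any state.

Now consider the block containing $a^\star_{-1}(s)$. Write
\[
x_t=V^{\pi^{(t)}}(s)-V^\pi(s),\qquad x_t^-=\max\{-x_t,0\},\qquad G=A^\pi(s,a^\star(s))-\beta^{-1}\log K.
\]
The preceding paragraph gives $Q^{\pi^{(t)}}\ge Q^\pi-\gamma x_t^-$.
Since $\pi^{(0)}(a^\star(s)|s)\ge1/(m_1K)$, equation \eqref{eq:norm} gives the first inequality below.
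By \eqref{eq:norm} and \eqref{eq:oneterm}, the greedy step has $g(s)\ge\max\{0,A^{\pi^{(t)}}(s,a^\star(s))-\beta^{-1}\log K\}$, which gives the second:
\[
x_0\ge G-\gamma x_0^--\beta^{-1}\log m_1,\qquad x_{t+1}\ge G-\gamma x_t^-.
\]
If $G\ge0$, these imply $x_t^-\le\gamma^t\Lambda$ and $x_k\ge G-\gamma^k\Lambda$.
If $G<0$, keeping $\pi$ gives the increment $0>G$.
In both cases, the value at $s$ after the visit is at least $Q^\pi(s,a^\star(s))-\beta^{-1}\log K-\gamma^k\Lambda$.

A sweep therefore changes the error $E=\|V^\star-V^\pi\|_\infty$ to at most $\gamma E+\beta^{-1}\log K+\gamma^k\Lambda$.
Initially $E\le\Lambda$ by Theorem~\ref{thm:main}.
After $k$ sweeps, the choices of $K$ and $k$ give
\[
E\le\frac1{\beta(1-\gamma)}\Big(\log K+\frac{2\gamma^k\log|\cA|}{1-\gamma}\Big)\le\frac{h}{\beta(1-\gamma)}=\eps.
\]
By Lemma~\ref{lem:mono} and \eqref{eq:sandwich}, commitment yields an $\eps$-optimal policy.
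\end{proof}

\begin{proof}[Proof of (b)]
In a one-state MDP with $f=e^{\beta r}$, equation \eqref{eq:bellman} gives
\begin{equation}\label{eq:onestate}
V^\pi=\frac{\log\bE_\pi f}{\beta(1-\gamma)},\qquad
w_i^\pi(b)=\frac{\bE_{\pi_{-i}}f(b,\cdot)}{\bE_\pi f},\qquad
V^\star=\frac{\log\max f}{\beta(1-\gamma)}.
\end{equation}
Run the algorithm on $f\equiv1$.
Suppose that it makes $M<(N-1)/n$ evaluations and outputs $\pout$.
Consider the set of all $f\ge0$ such that
\[
\textstyle\sum_af(a)=|\cA|,\qquad\bE_{\pout}f=1,\qquad
\bE_{\pi_{-i}}f(b,\cdot)=1\quad\text{for every evaluated $\pi$ and all $i,b$.}
\]
This polytope contains $f\equiv1$ and has at most $nm_1M+2\le m_1(nM+1)$ equality constraints.
A vertex has at most that many nonzero entries, so its largest entry is at least $|\cA|/(m_1(nM+1))>e^h$.
Moving slightly from this vertex toward $1$ gives a positive $f$ in the polytope with $\max f>e^h$.
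By \eqref{eq:onestate}, the algorithm receives the same answers on this instance and again outputs $\pout$.
But $J^{\pout}\le V^{\pout}=0$ and $V^\star>\eps$.
\end{proof}

\begin{proof}[Proof of (c)]
Put $K=2e^h$, choose $a^\star\in\cA$ uniformly, and let $f=1+(K-1)\mathbf 1\{a=a^\star\}$.
Answer an evaluation with $V^\pi=0$ and $w_i^\pi\equiv1$ whenever this is $\tau$-accurate, and exactly otherwise.
By \eqref{eq:onestate}, the constant answer is accurate if $K\pi_{-i}(a^\star_{-i})\le\tau$ for all $i$.

Fix the random seed, and consider the run in which every answer is the constant one.
Call $a^\star$ \emph{exposed} if this condition fails at some evaluation of that run, or if the output satisfies $\pout(a^\star)\ge1/K$.
At most $Mnm_1K/\tau+K$ joint actions are exposed, which is a fraction at most $(1+2nM/\tau)/N$ of $\cA$.
If $a^\star$ is not exposed, the actual run is the one considered and $\bE_{\pout}f<2$. Hence
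\[
J^{\pout}\le V^{\pout}<\frac{\log2}{\beta(1-\gamma)}=V^\star-\eps.
\]
Averaging over the seed and then fixing the worst $a^\star$ proves the claim.
\end{proof}

\end{document}
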